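\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\KK{\mathbb{K}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\Y{\mathcal{Y}}
\def\dd{{\rm d}}
\def\HS{{\rm HS}}

\begin{document}
\title{On Fitting Many Singularities to a Smooth Signal and the Scaling Limit of Maximizers in a Fractional Brownian Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of a growing number $L$ of cusps or change-points when the signal, observed in white Gaussian noise of intensity $\varepsilon$, is in fact smooth. The local log-likelihood is then the energy of an elastic line in a fractional Brownian environment. We prove that the optimal line and its centered energy have a scaling limit for every Hurst parameter $H\in(0,1)$. This includes the Brownian case, where the energy diverges and tightness was known. For surfaces of dimension two and three we prove convergence of the centered energy and of local averages. The main tool is a dimension-free variance inequality for a Gaussian field seen from its maximizer. We deduce functional limit theorems, for sufficiently slowly growing $L$, for a train of overlapping singular pulses fitted to a slowly varying signal and for least squares change-points fitted to a smooth signal with positive derivative. In the second problem, if the steps have lengths of order $1/L$ and $\varepsilon L^3\ln^2L\to0$, the rate is $L\varepsilon^{2/3}$ and the standardized limit law does not depend on the signal.
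\end{abstract}

\noindent MSC Classification: 62F12, 62G20, 60G15, 60K37.

\noindent{\sl Key words}: {\sl cusp, change-point, misspecification, fractional Brownian motion, scaling limit, log-concavity.}

\section{Introduction}

Suppose that a signal $S$ is observed in white Gaussian noise,
\begin{equation}\label{obs}
\dd X_t=S(t)\,\dd t+\varepsilon\,\dd W_t,
\end{equation}
and that a family $M(\vartheta,t)$ with singular points is fitted to $X$ by maximum likelihood. If the family contains $S$ and $\vartheta$ is the position of a cusp $|t-\vartheta|^\kappa$, $0<\kappa<\frac12$, the error is of order $\varepsilon^{1/H}$ with $H=\kappa+\frac12$. This was shown by Chernoyarov, Dachian and Kutoyants \cite{CDK}, who also observe that finitely many separated cusps give asymptotically independent errors. A jump corresponds to $\kappa=0$; see \cite{IH}.

The same paper asks what happens when $S$ is smooth. The estimator $\hat\vartheta$ then approaches the minimizer $\vartheta^*$ of the Kullback--Leibler distance, and
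\begin{equation}\label{one}
\varepsilon^{-\frac{2}{3-2\kappa}}(\hat\vartheta-\vartheta^*)\Longrightarrow c\,\arg\max_u\Big\{W^H(u)-\frac{u^2}{2}\Big\},
\end{equation}
where $W^H$ is a fractional Brownian motion (fBm). For a jump see \cite{CKT} and, in regression, \cite{BY,BM,SBK}.

These results concern a fixed number of singular points. To follow a smooth signal closely, a singular model needs many of them. The accuracy of such a fit as a function is studied in \cite{LGM}. Our question is what the fitted positions do. Moving one of them changes the best position of its neighbours, so the errors $u_l$ are coupled. In the simplest case they approximately maximize a multiple of
\begin{equation}\label{line}
\varepsilon\sum_{l=1}^{L-1}W^H_l(u_l)-\frac12\sum_{l=1}^{L}(u_l-u_{l-1})^2,\qquad u_0=u_L=0,
\end{equation}
with independent fBm's $W_l^H$. For $H=\frac12$ this is the random-field interface of Grinstein and Ma \cite{GM} and Villain \cite{V}. Dembin, Elboim and Peled \cite{DEP} found the order of the maximizer and of the fluctuations of the maximum for all $H$, also for surfaces of dimension two and three. For $H=\frac12$, Otto, Palmieri and Wagner \cite{OPW} proved that the rescaled maximizers are tight and that the rescaled maximum grows like $\ln L$; see also \cite{OP}. For $H<\frac12$ it grows at least like a power of $L$, as one sees by optimizing over every second coordinate. So for $H\le\frac12$ the argument behind \eqref{one}, which maximizes a limit likelihood, is not available. To our knowledge, convergence of the maximizers has remained open.

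We prove three results.
\begin{enumerate}
\item For every $H\in(0,1)$, the rescaled maximizer of \eqref{line} converges in law in $C[0,1]$. In dimensions $1,2,3$, the local averages and the centered maximum converge jointly. The limit is a function of the noise and is the same for a large class of discretizations (Theorem \ref{T1} and Corollary \ref{C1}).
\item For a train of overlapping pulses with a singularity of order $\kappa\in(-\frac12,\frac12)$, fitted to a slowly varying signal satisfying Condition ${\cal M}$ below, the error profile converges at the rate $(\varepsilon L^{3/2})^{\frac2{3-2\kappa}}$ (Theorem \ref{T2}). For $\kappa>0$ we only need this rate to tend to zero. For $\kappa\le0$ we need a stronger restriction on $L$.
\item For least squares change-points with spacings of order $1/L$, fitted to a smooth signal with $S'>0$, the standardized error profile converges at the rate $L\varepsilon^{2/3}$ to a law that does not depend on $S$, provided $\varepsilon L^3\ln^2L\to0$ (Theorem \ref{T3}).
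\end{enumerate}

The proof uses the fact that the noise, seen from the maximizer, has a log-concave density with respect to its original law. The Brascamp--Lieb inequalities then show that small scales add to the maximum a quantity that may be large but is almost deterministic. Several ingredients are known. The identity behind Lemma \ref{L1} is the tilt symmetry of \cite{SVBO}, on which \cite{DEHP,DEP,OPW} also rely. The description of a process seen from its maximum by a hard-wall conditioning appears for fBm in \cite{Mo}. Log-concavity of the one-dimensional Brownian argmax was proved by other methods in \cite{BW,ZZ}.

\section{Main result}

Fix $H\in(0,1)$ and integers $d,m\ge1$. The estimation problems use only $d=m=1$. Put $D=[0,1]^d$ and $\HH=L_2(D;\RR^m)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mu(\dd\lambda)=c|\lambda|^{-m-2H}\dd\lambda$ on $\RR^m$, where $c$ is chosen so that $\int|e^{i\lambda\cdot z}-1|^2\mu(\dd\lambda)=|z|^{2H}$. Take independent white noises $B_1,B_2$ on $D\times\RR^m$ with intensity $\dd x\,\mu(\dd\lambda)$ and set
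\begin{equation}\label{Y}
Y(v)=\int\big[\cos(\lambda\cdot v(x))-1\big]\dd B_1+\int\sin(\lambda\cdot v(x))\,\dd B_2,\qquad v\in\HH.
\end{equation}
Then
\[
\Ex\,(Y(v)-Y(w))^2=\int_D|v-w|^{2H}\dd x\le\|v-w\|^{2H}.
\]
On a finite-dimensional subspace we always use the continuous version of $Y$.

Let $\KK$ be the set of symmetric nonnegative operators of finite rank on $\HH$ whose range consists of bounded functions. For $\G\in\KK$ with range $V$, put $Q(v)=\langle v,\G^{-1}v\rangle$, $v\in V$, and
\[
\zeta(\G)=\arg\max_{V}\Big\{Y-\frac Q2\Big\},\qquad
\F(\G)=\max_V\Big\{Y-\frac Q2\Big\}-\Ex\max_V\Big\{Y-\frac Q2\Big\}.
\]
The maximizer is unique by Lemma \ref{L1} below. For $m=1$ and rank one we recover the limit in \eqref{one}. Every symmetric nonnegative Hilbert--Schmidt operator is a limit of elements of $\KK$ in the Hilbert--Schmidt norm $\|\cdot\|_\HS$.

\begin{theorem}\label{T1}
Let $\G$ be a symmetric nonnegative Hilbert--Schmidt operator on $\HH$. There exist a random variable $\F(\G)$ and a linear family of random variables $\langle f,\zeta(\G)\rangle$, $f\in\HH$, such that for every sequence $\G_L\in\KK$ with $\|\G_L-\G\|_\HS\to0$,
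\[
\Ex\,(\F(\G_L)-\F(\G))^2\to0,\qquad\sup_{\|f\|\le1}\Ex\,\big|\langle f,\zeta(\G_L)\rangle-\langle f,\zeta(\G)\rangle\big|\to0.
\]
The variable $\langle f,\zeta(\G)\rangle$ is centered, and it is nondegenerate if $\G f\ne0$. With $C$ depending only on $H$ and $m$,
\begin{equation}\label{var}
\big(\Ex\,\F(\G)^2\big)^{1/2}\le C\,\|\G\|_\HS^{\frac H{2-H}}.
\end{equation}
\end{theorem}

For the lattice model, let $W^H_x$, $x\in\{1,\dots,L-1\}^d$, be independent centered Gaussian fields on $\RR^m$ with $W_x^H(0)=0$ and $\Ex(W_x^H(z)-W_x^H(z'))^2=|z-z'|^{2H}$. Let $u^L$ be the maximizer and $M_L$ the maximum of
\[
\sum_xW_x^H(u_x)-\frac12\sum_{x\sim x'}|u_x-u_{x'}|^2.
\]
The second sum runs over the edges of $\mathbb Z^d$, and $u=0$ outside $\{1,\dots,L-1\}^d$. Put $\xi=\frac{4-d}{4-2H}$ and $\chi=H\xi+\frac d2$.

\begin{corollary}\label{C1}
Let $d\in\{1,2,3\}$ and let $\G$ be the inverse of the positive Dirichlet Laplacian in $D$. Then, jointly for any finite number of $f\in\HH$,
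\[
L^{-\chi}(M_L-\Ex M_L)\Longrightarrow\F(\G),\qquad\big\langle f,L^{-\xi}u^L_{\lceil L\,\cdot\rceil}\big\rangle\Longrightarrow\langle f,\zeta(\G)\rangle.
\]
If $d=m=1$, the broken line through the points $(l/L,L^{-\xi}u^L_l)$ converges in law in $C[0,1]$ to a continuous process $\zeta^\circ_H$.
\end{corollary}

{\bf Proof of Theorem \ref{T1}.} In the first three lemmas $V$ is any finite-dimensional space and $Q$ is a positive definite quadratic form on it, with bilinear form $Q(v,w)$. Let $Z:V\to\RR$ and $N:V\to\RR^k$ be continuous, centered and jointly Gaussian. We call $(Z,N)$ {\it homogeneous} if the law of
\[
\big(Z(v+\cdot)-Z(v),\;N(v+\cdot)\big)
\]
does not depend on $v$. The supremum of a continuous Gaussian field over a unit ball has Gaussian tails. A union bound over such balls shows that $\sup(|Z|+|N|)/(1+Q)^{3/4}$ has all moments. Hence the maxima below are attained, and the variables we meet have moments of all orders, bounded uniformly in the auxiliary parameters $\delta,\theta\in(0,1]$. We write
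\[
[\eta]_p=(\Ex|\eta-\Ex\eta|^p)^{1/p},\qquad F(w)=\max_{v\in V}\Big\{Z(v)-\frac12Q(v)+Q(v,w)\Big\}.
\]

\begin{lemma}\label{L1}
The maximizer $\hat v$ of $Z-Q/2$ is a.s.\ unique and $\Ex\hat v=0$. Moreover,
\[
\Delta(w):=F(w)-F(0)-Q(\hat v,w)\ge0,\qquad\Ex\Delta(w)=\frac12Q(w).
\]
\end{lemma}
{\bf Proof.} The substitution $v=w+g$ gives
\begin{equation}\label{tilt}
F(w)=\frac12Q(w)+Z(w)+\max_g\Big\{Z(w+g)-Z(w)-\frac12Q(g)\Big\}.
\end{equation}
The law of the last term does not depend on $w$, so $\Ex F(w)-\Ex F(0)=Q(w)/2$. Every maximizer satisfies $tQ(\hat v,w)\le F(tw)-F(0)$ for all real $t$. Thus the oscillation of $Q(\cdot,w)$ over the set of maximizers is at most $[F(tw)+F(-tw)-2F(0)]/t$ for $t>0$. This bound has mean $tQ(w)$, and $t\downarrow0$ gives uniqueness. Finally, $t\,\Ex Q(\hat v,w)\le t^2Q(w)/2$ for all real $t$, so $\Ex\hat v=0$. \hfill$\square$

\begin{lemma}\label{L2}
Let $(Z,N)$ be homogeneous, let $\Sigma$ be the covariance matrix of $N(0)$, and put $\eta=N(\hat v)$. For every polynomial $P$,
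\begin{equation}\label{BL1}
{\rm Var}\,P(\eta)\le\Ex\,\big(\Sigma\nabla P(\eta)\cdot\nabla P(\eta)\big).
\end{equation}
If $N$ is scalar, then $[\eta]_p\le[N(0)]_p$ for all $p\ge1$.
\end{lemma}
{\bf Proof.} Both inequalities hold for any vector $\eta$ whose law has a log-concave density with respect to ${\cal N}(0,\Sigma)$; see \cite[Theorems 4.1 and 5.1]{BL}. We show that a discretization of $N(\hat v)$ has such a density.

Identify $V$ with $\RR^n$. Let $U$ be uniform on $[0,1)^n$ and independent of $(Z,N)$, and let $\hat v_\delta$ maximize $Z-Q/2$ over $\delta U+\delta\mathbb Z^n$. A point $v$ of this lattice is a maximizer if and only if
\[
Z(v+g)-Z(v)\le\frac12Q(g)+Q(v,g)\qquad\text{for all }g\in\delta\mathbb Z^n.
\]
For $g\ne0$, the expected number of lattice points at which equality holds is
\[
\delta^{-n}\int\Pb\Big(Z(g)-Z(0)=\frac12Q(g)+Q(v,g)\Big)\dd v.
\]
This is zero, because for each outcome these $v$ form a hyperplane. So $\hat v_\delta$ is a.s.\ unique. Summing over the lattice and using homogeneity, we get for bounded measurable $\phi$
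\[
\Ex\,\phi(N(\hat v_\delta))=\delta^{-n}\!\int\Ex\Big[\phi(N(0));\;Z(g)-Z(0)\le\frac12Q(g)+Q(v,g)\ \ \forall g\Big]\dd v.
\]
Write $Z(g)-Z(0)=c(g)\cdot N(0)+Z'(g)$, where $c(g)$ is deterministic and $Z'$ is a Gaussian field independent of $N(0)$. The density of $N(\hat v_\delta)$ with respect to ${\cal N}(0,\Sigma)$ is then
\[
z\longmapsto\delta^{-n}\int\Pb\Big(Z'(g)\le\frac12Q(g)+Q(v,g)-c(g)\cdot z\ \ \forall g\Big)\dd v.
\]
If $g$ runs over a finite set, the integrand is a Gaussian distribution function evaluated at an affine function of $(v,z)$. It is therefore log-concave in $(v,z)$. The same holds for all $g\in\delta\mathbb Z^n$, by a decreasing limit. By Pr\'ekopa's theorem \cite{P}, integration over $v$ preserves log-concavity.

Thus the inequalities hold for $N(\hat v_\delta)$. As $\delta\to0$, continuity and uniqueness give $N(\hat v_\delta)\to N(\hat v)$ a.s., and all moments converge. \hfill$\square$

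\begin{lemma}\label{L3}
If $(Z,N)$ is homogeneous and $N$ is scalar, then for $p\ge1$
\begin{equation}\label{add}
\Big[\max\Big\{Z+N-\frac Q2\Big\}-\max\Big\{Z-\frac Q2\Big\}\Big]_p\le[N(0)]_p.
\end{equation}
In particular,
\begin{equation}\label{inc}
[F(w)-F(0)]_p\le[Z(w)-Z(0)]_p.
\end{equation}
\end{lemma}
{\bf Proof.} Let $\hat v_\theta$ maximize $Z+\theta N-Q/2$. The maximum is convex in $\theta$ with subgradient $N(\hat v_\theta)$. So the difference in \eqref{add} equals $\int_0^1N(\hat v_\theta)\dd\theta$. Each pair $(Z+\theta N,N)$ is homogeneous, and \eqref{add} follows from Lemma \ref{L2} and Minkowski's inequality. For \eqref{inc}, take $N=Z(w+\cdot)-Z(\cdot)$ and use \eqref{tilt}. \hfill$\square$

We return to the field $Y$. The next estimate does not depend on the rank of $\G$.

\begin{lemma}\label{L4}
Let $\G\in\KK$ have range $V$. Let $\Pi$ be the orthogonal projection onto a subspace $V_0\subset V$ spanned by eigenvectors of $\G$, and put $\tau=\|\G-\Pi\G\|_\HS$. Then, with $C=C(H,m)$,
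\begin{align}
[\F(\G)-\F(\Pi\G)]_2&\le C\tau^{\frac H{2-H}},\label{trF}\\
\sup_{\|f\|\le1}\Ex|\langle f,\zeta(\G)-\zeta(\Pi\G)\rangle|&\le C\Big(\|\G\|^{\frac12}\tau^{\frac H{4-2H}}+\tau^{\frac1{2-H}}\Big).\label{trz}
\end{align}
\end{lemma}
{\bf Proof.} We may assume $\tau>0$. For $A>0$, let $Y^A$ be the part of \eqref{Y} with $|\lambda|\le A$, and put
\[
N^A(v)=\int_{|\lambda|>A}\cos(\lambda\cdot v(x))\,\dd B_1+\int_{|\lambda|>A}\sin(\lambda\cdot v(x))\,\dd B_2.
\]
Then $Y+N^A(0)=Y^A+N^A$ and $[N^A(0)]_2=CA^{-H}$. The pair $(Y^A,N^A)$ is homogeneous, since a shift of $v$ amounts to a pointwise rotation of $(B_1,B_2)$. Applying \eqref{add} on $V$ and on $V_0$, we obtain
\begin{equation}\label{st1}
[\F(\G)-\F(\Pi\G)]_2\le CA^{-H}+\Big[\max_V\Big\{Y^A-\frac Q2\Big\}-\max_{V_0}\Big\{Y^A-\frac Q2\Big\}\Big]_2.
\end{equation}

Since $V$ consists of bounded functions, $Y^A$ is smooth on $V$. Its gradient in $V$ is stationary, with covariance $C_A\,{\rm Id}$, where $C_A=CA^{2-2H}$. Put $P_\theta=\Pi+\theta(1-\Pi)$ and
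\[
M(\theta)=\max_{v\in V}\Big\{Y^A(P_\theta v)-\frac12Q(v)\Big\}.
\]
The projection $\Pi$ is also $Q$-orthogonal. So the difference of maxima in \eqref{st1} is $M(1)-M(0)$.

Fix $\theta\in(0,1]$, let $\hat v$ be the maximizer, and put $\eta=(\nabla Y^A)(P_\theta\hat v)$. The first-order condition reads $P_\theta\eta=\G^{-1}\hat v$. It shows that $\Ex\eta=0$, by Lemma \ref{L1}, and that $(1-\Pi)\hat v=\theta\G'\eta$, where $\G'=\G-\Pi\G$. The function $M$ is Lipschitz on $[0,1]$, and wherever it is differentiable
\[
M'(\theta)=\langle\eta,(1-\Pi)\hat v\rangle=\theta\,\langle\eta,\G'\eta\rangle.
\]
The pair $\big(Y^A(P_\theta\,\cdot),(\nabla Y^A)(P_\theta\,\cdot)\big)$ is homogeneous. We apply \eqref{BL1}, first to the quadratic form and then to linear forms:
\[
{\rm Var}\,\langle\eta,\G'\eta\rangle\le4C_A\,\Ex\|\G'\eta\|^2\le4C_A^2\tau^2.
\]
Integration over $\theta$ gives $[M(1)-M(0)]_2\le C_A\tau$. The choice $A=\tau^{-1/(2-H)}$ proves \eqref{trF}.

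To prove \eqref{trz}, let $F,\Delta$ refer to $Y$ on $V$, and $F_0,\Delta_0$ to $Y$ on $V_0$. Denote the left side of \eqref{trF} by $s$. By \eqref{tilt}, the law of $F(w)-F_0(w)$ is the same for all $w\in V_0$. For such $w$ and $t>0$,
\begin{align*}
t\,Q(\zeta(\G)-\zeta(\Pi\G),w)={}&[F(tw)-F_0(tw)]-[F(0)-F_0(0)]\\&-\Delta(tw)+\Delta_0(tw).
\end{align*}
By Lemma \ref{L1}, the mean absolute value of the right side is at most $2s+t^2Q(w)$. Take $w=\G\Pi f$, so that $Q(v,w)=\langle\Pi f,v\rangle$ and $Q(w)\le\|\G\|$. Optimizing over $t$ gives
\[
\Ex|\langle\Pi f,\zeta(\G)-\zeta(\Pi\G)\rangle|\le(8s\|\G\|)^{1/2}.
\]
It remains to bound $\langle f-\Pi f,\zeta(\G)\rangle=Q(\zeta(\G),w)$, where now $w=\G'f$. Here $Q(w)\le\tau$ and $\|w\|\le\tau$. Lemma \ref{L1} and \eqref{inc} give
\[
t\,\Ex|Q(\zeta(\G),w)|\le\Ex|F(tw)-F(0)|+\Ex\Delta(tw)\le(t\tau)^H+t^2\tau.
\]
Take $t=\tau^{(H-1)/(2-H)}$. \hfill$\square$

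We now finish the proof of the theorem. Let $\G_L\to\G$ as in the statement. Choose $\alpha>0$ which is not an eigenvalue of $\G$. Let $\Pi_L$ and $\Pi$ be the spectral projections of $\G_L$ and $\G$ for $(\alpha,\infty)$. Then $\Pi_L\to\Pi$ in norm, and for large $L$ these projections have the same finite rank $n$. Hence we can write $\Pi_L\G_L={\cal A}_L{\cal A}_L^*$ with injective linear maps ${\cal A}_L:\RR^n\to\HH$ converging to some ${\cal A}$. The problem for $\Pi_L\G_L$ is to maximize
\[
Y({\cal A}_Lz)-\frac12|z|^2,\qquad z\in\RR^n.
\]
The fields $Y({\cal A}_L\cdot)$ converge to $Y({\cal A}\,\cdot)$ in mean square at each point, and their increments have variance at most $C|z-z'|^{2H}$. By Kolmogorov's criterion they converge uniformly on compact sets in probability, and $\sup_z|Y({\cal A}_Lz)|/(1+|z|)$ has moments bounded in $L$. The limit problem has a unique maximizer by Lemma \ref{L1}. Therefore $\F(\Pi_L\G_L)$ and $\zeta(\Pi_L\G_L)$ converge in mean square.

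Further, $\|\G_L-\Pi_L\G_L\|_\HS\to\|\G-\Pi\G\|_\HS$, and this limit tends to zero with $\alpha$. By Lemma \ref{L4}, the sequences $\F(\G_L)$ and $\langle f,\zeta(\G_L)\rangle$ are Cauchy in the stated senses. Interlacing two sequences shows that the limits depend only on $\G$. The bound \eqref{var} is \eqref{trF} with $\Pi=0$, passed to the limit. The centering follows from Lemma \ref{L1}.

For nondegeneracy, work with $\G_L$ and $w=\G_Lf$. By \eqref{tilt}, the maximizer $\hat v_{t}$ in $F(tw)$ is distributed as $tw+\zeta(\G_L)$. Hence
\[
F(tw)-F(0)-\frac{t^2}2Q(w)=\int_0^tQ(\hat v_{t'}-t'w,w)\,\dd t'
\]
has mean absolute value at most $t\,\Ex|\langle f,\zeta(\G_L)\rangle|$. Again by \eqref{tilt}, the left side is $Y(tw)$ plus the difference of two variables distributed as $F(0)$. Letting $L\to\infty$, we find
\[
t\,\Ex|\langle f,\zeta(\G)\rangle|\ge t^H\Big(\frac2\pi\int_D|\G f|^{2H}\dd x\Big)^{1/2}-2\,[\F(\G)]_2.
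\]
If $\G f\neq0$, the right side is positive for large $t$. \hfill$\square$

For estimation we need uniform convergence, and we need it for approximate maximizers. Let $d=m=1$. Denote by $V_L$ the space of step functions equal to $v_l$ on $(\frac{l-1}L,\frac lL]$, with $v_L=0$, and put $v_0=0$. Let $\bar v$ be the broken line through the points $(l/L,v_l)$. In the Sobolev space $H_0^1[0,1]$ we use the norm $|v|_1^2=\int(v')^2$. For $v\in V_L$ we put $|v|_1=|\bar v|_1$, so that
\[
|v|_1^2=L\sum_l(v_l-v_{l-1})^2,\qquad\|v\|_\infty\le\sum_l|v_l-v_{l-1}|\le|v|_1.
\]

\begin{lemma}\label{L5}
Let $Q$ be a quadratic form on $H_0^1[0,1]$ with $c|v|_1^2\le Q(v)\le C|v|_1^2$, and let $\G$ be its Green operator. Let $Q_L$ be quadratic forms on $V_L$ such that
\begin{equation}\label{QL}
|Q_L(v)-Q(\bar v)|\le o(1)\,|v|_1^2\quad\text{uniformly in }v\in V_L.
\end{equation}
Then $\zeta(\G)$ is given by a continuous process $\zeta_Q$. If $Y_L$ has the law of $Y$ on $V_L$ and the random elements $v^L\in V_L$ satisfy
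\[
\delta_L:=\max_{V_L}\Big\{Y_L-\frac{Q_L}2\Big\}-\Big\{Y_L(v^L)-\frac{Q_L(v^L)}2\Big\}\to0\quad\text{in probability},
\]
then $\bar v^L\Longrightarrow\zeta_Q$ in $C[0,1]$.
\end{lemma}
{\bf Proof.} The Green functions $\G(\cdot,x)$, $x\in[0,1]$, form a compact subset of $H_0^1$, so they are uniformly approximated by broken lines. By \eqref{QL} and the best approximation property of Galerkin solutions, the Green functions of $Q_L$ converge to them in $H_0^1$, uniformly in $x$. Hence the kernels converge uniformly, and the operators $\G_L\in\KK$ corresponding to $Q_L$ satisfy $\|\G_L-\G\|_\HS\to0$.

Let $F,\Delta$ refer to $Y_L$ and $Q_L$. For every $w\in V_L$,
\begin{equation}\label{near}
Q_L(v^L,w)\le F(w)-F(0)+\delta_L.
\end{equation}
For neighbouring dyadic points $x,x'$ of level $j$, choose $w$ so that $Q_L(v,w)=\pm2^{j/2}(\bar v(x)-\bar v(x'))$ for all $v$. Then $Q_L(w)\le C$ and $\|w\|\le C$. By Lemma \ref{L1} and \eqref{inc}, $\Ex|F(w)-F(0)|^4\le C$. The maximum $\Xi_j$ of $|F(w)-F(0)|$ over these $2^{j+1}$ vectors thus has mean at most $C2^{j/4}$. By \eqref{near}, the modulus of continuity of $\bar v^L$ at scale $2^{-i}$ is at most $C\sum_{j\ge i}2^{-j/2}(\Xi_j+\delta_L)$. This proves tightness.Let $\hat v^L$ be the exact maximizer. For $t>0$, \eqref{near} gives
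\[
t\,|\langle f,v^L-\hat v^L\rangle|\le\Delta(t\G_Lf)+\Delta(-t\G_Lf)+\delta_L.
\]
The first two terms have mean $O(t^2)$. So $\langle f,v^L-\hat v^L\rangle\to0$ in probability, and Theorem \ref{T1} identifies the limit law. In the case $Y_L=Y$, $v^L=\hat v^L$, tightness and Theorem \ref{T1} give convergence in probability in $C[0,1]$. The limit is the process $\zeta_Q$. \hfill$\square$

{\bf Proof of Corollary \ref{C1}.} Put $v=L^{-\xi}u_{\lceil L\cdot\rceil}$ and note that $\chi=2\xi+d-2$. After division by $L^\chi$, the lattice functional has the law of $Y(v)-\frac12Q_L(v)$ on step functions, where $Q_L(v)=L^{2-d}\sum_{x\sim x'}|v_x-v_{x'}|^2$. The eigenfunctions of the corresponding operator $\G_L$ are discretized products of sines. For $k\in\{1,\dots,L-1\}^d$ the eigenvalue, of multiplicity $m$, is
\[
\Big(4L^2\sum_{i=1}^d\sin^2\frac{\pi k_i}{2L}\Big)^{-1}\le\frac1{4|k|^2}.
\]
For fixed $k$, the eigenvalue and eigenfunctions converge to those of $\G$. Since $\sum|k|^{-4}<\infty$ for $d\le3$, we have $\|\G_L-\G\|_\HS\to0$ and Theorem \ref{T1} applies. For $d=m=1$, use Lemma \ref{L5} with $Q(v)=|v|_1^2$. \hfill$\square$

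{\bf Remark 2.1.} The lattice plays no special role. For example, maximizing over the span of the first $n$ sine functions and letting $n\to\infty$ gives the same limit $\zeta(\G)$. By self-similarity, $Q(v)=q|v|_1^2$ gives $\zeta_Q=q^{-1/(2-H)}\zeta_H^\circ$ in law.

{\bf Remark 2.2.} For $d=4$ the same computation gives $\|\G_L\|_\HS^2\le C\ln L$. By \eqref{var}, the standard deviation of $M_L$ is at most $CL^2(\ln L)^{H/(4-2H)}$. This is the order predicted in \cite[Section 1.4]{DEP}, where the upper bound is proved with the exponent $5H/(4-2H)$. We do not prove a matching lower bound.

\section{Misspecification}

Let the {\it theoretical model} be a train of pulses of known shape,
\[
M(\vartheta,t)=\sum_{l=0}^L\psi(t-\vartheta_l),\qquad-1\le t\le aL+1.
\]
The end positions $\vartheta_0=0$ and $\vartheta_L=aL$ are fixed. The parameter set $\Theta_L$ consists of the chains whose gaps $h_l=\vartheta_l-\vartheta_{l-1}$ lie in a fixed interval $[h_-,h_+]\subset(1,2)$. The pulse vanishes outside $[-1,1]$, so only neighbouring pulses overlap. Its singular part is
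\[
\psi_0(t)=a_-|t|^\kappa\,1_{\{t<0\}}+a_+t^\kappa\,1_{\{t>0\}}.
\]
This is a cusp for $\kappa>0$, a jump for $\kappa=0$, and an unbounded peak for $\kappa<0$. As before, $H=\kappa+\frac12$. Put
\[
\Gamma^2=\int[\psi_0(t-1)-\psi_0(t)]^2\dd t,\quad R(h)=\int\psi(t)\psi(t-h)\dd t,\quad\Psi=\int\psi(t)\dd t.
\]

The {\it real model} is \eqref{obs} with a slowly varying signal $S(t)=s(t/L)$. Let $\hat\vartheta$ maximize the pseudo-likelihood
\[
V(\vartheta,X)=\exp\Big\{\frac1{\varepsilon^2}\int M(\vartheta,t)\,\dd X_t-\frac1{2\varepsilon^2}\int M(\vartheta,t)^2\dd t\Big\}
\]
over $\Theta_L$, and let $\vartheta^*$ minimize $\int(M(\vartheta,t)-S(t))^2\dd t$ over $\Theta_L$.

{\it Condition ${\cal M}$.}
\begin{enumerate}\it
\item $\kappa\in(-\frac12,\frac12)$, $\Gamma>0$ and $\psi-\psi_0\in C^\infty(\RR)$. Also $\psi'>0$ on $(-1,0)$ and $\psi'<0$ on $(0,1)$.
\item $s\in C^3(\RR)$.
\item There is $y\in C^1[0,1]$ with $y(0)=0$ and $y(1)=a$ such that $b=y'$ takes values in $(h_-,h_+)$ and $R(b)-bR'(b)-\Psi s(y)$ is constant on $[0,1]$.
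\end{enumerate}
By the first condition, $R$ is smooth on $(1,2)$ and
\[
R''(h)=-\int_{h-1}^1\psi'(t)\psi'(t-h)\,\dd t>0.
\]
The function $b$ is the limiting profile of the gaps of $\vartheta^*$, so the third condition says that these gaps stay away from the constraints. If $a\in(h_-,h_+)$, it holds for constant $s$ with $b\equiv a$. Since $R(b)-bR'(b)$ is strictly decreasing in $b$, it then holds for every $s$ with sufficiently small oscillation. Define
\[
Q(v)=\int_0^1R''(b)\,b^2\,[(v/b)']^2\dd x,\qquad
\Lambda_L=\begin{cases}1,&\kappa>0,\\L^{-\kappa}\ln L,&\kappa\le0.\end{cases}
\]

\begin{theorem}\label{T2}
Let Condition ${\cal M}$ hold, and let $L\to\infty$ and $\varepsilon\to0$ in such a way that
\begin{equation}\label{range}
(\varepsilon L^{3/2})^{1-H}\Lambda_L\to0.
\end{equation}
Then $\vartheta^*$ is unique for large $L$. The broken line through the points
\[
\Big(\frac lL,\ \frac{\hat\vartheta_l-\vartheta_l^*}{\varphi}\Big),\qquad\varphi=\big(\Gamma\varepsilon L^{3/2}\big)^{\frac2{3-2\kappa}},
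\]
converges in law in $C[0,1]$ to $\zeta_Q$.
\end{theorem}

{\bf Proof.} Up to a term free of $\vartheta$,
\[
\varepsilon^2\ln V(\vartheta,X)=\varepsilon\int M(\vartheta,t)\,\dd W_t-E(\vartheta),\qquad E(\vartheta)=\sum_{l=1}^Le_L(\vartheta_l/L,h_l),
\]
where $e_L(y,h)=R(h)-\int\psi(t)s(y+t/L)\dd t$. We first study $E$, in a form that will also serve in Section 4.

\begin{lemma}\label{L6}
Let $0<h_-<h_+$ be arbitrary, and let $e_L\to e$ in $C^3([0,a]\times[h_-,h_+])$, with $e_{hh}>0$. Suppose that $y\in C^1[0,1]$, $y(0)=0$, $y(1)=a$, $b=y'\in(h_-,h_+)$, and that $e(y,b)-be_h(y,b)$ equals a constant $\lambda_0$. Put
\[
Q(v)=\int_0^1e_{hh}(y,b)\,b^2[(v/b)']^2\dd x.
\]
Then for large $L$ the minimizer $\vartheta^*$ of $E$ on $\Theta_L$ is unique, and $\max_l|h_l^*-b(l/L)|\to0$. There are quadratic forms $Q_L$ satisfying \eqref{QL} such that ${\cal E}(u)=L[E(\vartheta^*+u)-E(\vartheta^*)]$ obeys
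\begin{equation}\label{det}
{\cal E}(u)\ge c|u|_1^2,\qquad\Big|{\cal E}(u)-\frac12Q_L(u)\Big|\le CL^{-1/2}|u|_1^3
\end{equation}
whenever $\vartheta^*+u\in\Theta_L$.
\end{lemma}
{\bf Proof.} Write $b=\beta(y)$. The function $\beta$ is of class $C^2$ by the implicit function theorem. Differentiating $e-be_h=\lambda_0$ along $(y,b)$ gives $(e_h)'=e_y$. One more differentiation shows that $j=e_{hh}b'+e_{yh}b$ satisfies $j'=e_{yh}b'+e_{yy}b$. Consequently
\[
e_{hh}(v')^2+2e_{yh}vv'+e_{yy}v^2=e_{hh}b^2[(v/b)']^2+(jv^2/b)'.
\]
So on $H_0^1$ the integral of the left side is $Q(v)$, which is equivalent to $|v|_1^2$.

By convexity in $h$,
\[
e(y,h)\ge\lambda_0+e_h(y,\beta(y))\,h+c(h-\beta(y))^2,
\]
with equality at $h=\beta(y)$. Put $E_0=\lambda_0+\int_0^ae_h(y,\beta(y))\dd y$. Summing over a chain, we get uniformly on $\Theta_L$
\[
E(\vartheta)\ge LE_0+c\sum_l(h_l-\beta(\vartheta_l/L))^2-o(L).
\]
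The chain $\vartheta_l=Ly(l/L)$ has $E=LE_0+o(L)$. Hence the sum of squares is $o(L)$ for any sequence of chains with $E(\vartheta)\le\min E+o(L)$. By Gronwall's inequality, such chains satisfy
\begin{equation}\label{macro}
\max_l|\vartheta_l/L-y(l/L)|\to0,\qquad\sum_l(h_l-b(l/L))^2=o(L).
\end{equation}

Let $\vartheta^*$ be any minimizer. If $h_l^*>h_{l+1}^*$, a small decrease of $\vartheta_l^*$ is admissible, so $\partial E/\partial\vartheta_l\le0$. Since $e_{hh}>0$, this gives $h_l^*-h^*_{l+1}\le C/L$. The opposite case is symmetric. Together with \eqref{macro}, this yields $\max_l|h_l^*-b(l/L)|\to0$. In particular, $\vartheta^*$ is an interior point and the gradient of $E$ vanishes there.

Let $Q_L$ be $L$ times the Hessian of $E$ at $\vartheta^*$. Its coefficients converge uniformly to $e_{hh},e_{yh},e_{yy}$ along $(y,b)$, which gives \eqref{QL}. The third-order Taylor remainder of ${\cal E}$ is at most
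\[
CL\sum_l\big(|u_l-u_{l-1}|+|u_l|/L\big)^3\le CL^{-1/2}|u|_1^3.
\]

Suppose that the first bound in \eqref{det} fails. Then ${\cal E}(u)=o(|u|_1^2)$ along some sequence with $u\ne0$ and $L\to\infty$. As $|u|_1\le CL$, the chains $\vartheta^*+u$ satisfy \eqref{macro}. With $v=u/|u|_1$, Taylor's formula in integral form gives
\[
2{\cal E}(u)/|u|_1^2=\int_0^1\big[p_L(\bar v')^2+2q_Lv\bar v'+\tilde q_Lv^2\big]\dd x.
\]
Here $p_L\ge c$, and the coefficients are bounded and converge in measure to $e_{hh},e_{yh},e_{yy}$. Along a subsequence, $\bar v$ converges to some $v^\infty$, weakly in $H_0^1$ and uniformly. The lower limit of the integral is at least $Q(v^\infty)$, and it is at least $c$ if $v^\infty=0$. In both cases it is positive, a contradiction. The bound just proved also gives uniqueness. \hfill$\square$

Put $r=\Lambda_L^{1/(2-H)}$. We need only a crude bound for the noise.

\begin{lemma}\label{L7}
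Let $Z_L$ be a continuous centered Gaussian field on a subset of $V_L$ containing $0$. Suppose that $Z_L(0)=0$ and $\Ex(Z_L(v)-Z_L(w))^2\le C\|v-w\|_\infty^{2H}$. Then
\[
\sup_v\frac{|Z_L(v)|}{r^2+r|v|_1}=O_P(1).
\]
\end{lemma}
{\bf Proof.} For $\delta\le\rho$, the $\delta$-entropy of $\{v\in V_L:|v|_1\le\rho\}$ in the uniform norm is at most $C\rho/\delta$ by \cite{BS}. It is also at most $L\ln(3\rho/\delta)$, by the dimension of $V_L$. In Dudley's entropy integral, use the first estimate throughout if $H>\frac12$. Otherwise use it for $\delta\ge\rho/L$ and use the second for $\delta<\rho/L$. This gives
\[
\Ex\sup_{|v|_1\le\rho}|Z_L(v)|\le C\Lambda_L\rho^H.
\]
For $\rho=2^jr$ the right side is $Cr^22^{jH}$. Summing over dyadic shells proves the claim, since $\sum_j2^{j(H-1)}<\infty$. \hfill$\square$

We apply Lemma \ref{L6} with $e(y,h)=R(h)-\Psi s(y)$. Put
\[
\Y(u)=\int[M(\vartheta^*+u,t)-M(\vartheta^*,t)]\,\dd W_t.
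\]
Since $\varphi^{2-H}=\Gamma\varepsilon L^{3/2}$, the vector $v^L=(\hat\vartheta-\vartheta^*)/\varphi$ maximizes
\begin{equation}\label{ell}
\ell(v)=\frac{\Y(\varphi v)}{\Gamma\sqrt L\,\varphi^H}-\frac{{\cal E}(\varphi v)}{\varphi^2}.
\end{equation}
We have $\int[\psi(t-z)-\psi(t)]^2\dd t\le C|z|^{2H}$, and each point is covered by at most two pulses of a chain. Hence
\begin{equation}\label{vario}
\Ex(\Y(u)-\Y(u'))^2\le CL\|u-u'\|_\infty^{2H}.
\end{equation}
Since $\ell(v^L)\ge0$, Lemma \ref{L7} and \eqref{det} give $|v^L|_1=O_P(r)$.

Next we extract independent fBm's from $\Y$. The intervals $I_l=[\vartheta_l^*-\frac12,\vartheta_l^*+\frac12]$ are disjoint. On an enlarged probability space, let the white noise $\dd W^{(l)}$ coincide with $\dd W$ on $I_l$ and with a new independent noise outside $I_l$. Then
\[
W_l^H(z)=\Gamma^{-1}\int[\psi_0(t-\vartheta_l^*-z)-\psi_0(t-\vartheta_l^*)]\,\dd W^{(l)}_t
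\]
are independent fBm's. For $|z|\le\frac14$, put
\[
g_l(z)=\int[\psi(t-\vartheta_l^*-z)-\psi(t-\vartheta_l^*)]\,\dd W_t-\Gamma W_l^H(z).
\]
The singularities cancel on $I_l$, and the derivatives of $\psi_0$ are square integrable away from zero. So the $g_l$ are smooth centered Gaussian processes, and $g_l',g_l''$ have uniformly bounded variances. Within each residue class of $l$ modulo $3$ they are independent. Let $\Sigma_l=g_1+\dots+g_l$. Doob's inequality in the Hilbert space $H^1[-\frac14,\frac14]$ and the Sobolev embedding give $\max_l\sup_z|\Sigma_l'(z)|=O_P(\sqrt L)$. Summation by parts now shows that, uniformly for $\|u\|_\infty\le\frac14$,
\begin{equation}\label{smooth}
\Big|\Y(u)-\Gamma\sum_{l=1}^{L-1}W_l^H(u_l)\Big|=\Big|\sum_{l=1}^{L-1}[\Sigma_l(u_l)-\Sigma_l(u_{l+1})]\Big|\le O_P(\sqrt L)\,|u|_1.
\end{equation}

The field $Y_L(v)=L^{-1/2}\varphi^{-H}\sum_lW_l^H(\varphi v_l)$ has the law of $Y$ on $V_L$. Put $\ell^\circ=Y_L-Q_L/2$. By Lemma \ref{L7}, the maximizer of $\ell^\circ$ over $V_L$ also has norm $|\cdot|_1$ of order $O_P(r)$.

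Condition \eqref{range} says that $\varphi^{1-H}r\to0$, and hence $\varphi r\to0$. So for each fixed $K$, the ball $|v|_1\le Kr$ eventually lies in the domain of $\ell$. By \eqref{det} and \eqref{smooth},
\begin{equation}\label{final}
\sup_{|v|_1\le Kr}|\ell(v)-\ell^\circ(v)|=O_P(\varphi^{1-H}r)+O(\varphi r^3L^{-1/2})=o_P(1).
\end{equation}
Here we used $r^2L^{-1/2}\to0$, which holds because $\frac{1-2H}{2-H}<\frac12$. Both maximizers lie in this ball with probability close to one when $K$ is large. Therefore $\max\ell^\circ-\ell^\circ(v^L)\to0$ in probability, and Lemma \ref{L5} completes the proof. \hfill$\square$

{\bf Remark 3.1.} The rate is that of \eqref{one} with $\varepsilon$ replaced by $\varepsilon L^{3/2}$. Since the limit is continuous, neighbouring pulses have asymptotically the same normalized error, in contrast to the independence under a correct model.

{\bf Remark 3.2.} For $0<\kappa<\frac12$, condition \eqref{range} is just $\varphi\to0$. For $\kappa\le0$ the factor $\Lambda_L$ comes from Lemma \ref{L7}, and we do not claim that it is necessary. The case where $\varphi$ does not tend to zero is not treated here.

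\section{Estimation of change-points}

We turn to the least squares estimator of multiple change-points with unknown levels; see \cite{BP}. Observe \eqref{obs} on $[0,1]$, where $S\in C^5[0,1]$ and $S'>0$. The theoretical signal is a step function with $L$ steps. After maximization over the levels, the pseudo-MLE $\hat\vartheta$ maximizes
\begin{equation}\label{LS}
\frac12\sum_{l=1}^L\frac{(X_{\vartheta_l}-X_{\vartheta_{l-1}})^2}{\vartheta_l-\vartheta_{l-1}},\qquad\vartheta_0=0,\ \vartheta_L=1.
\end{equation}
We allow step lengths between $c_-/L$ and $c_+/L$, where the constants satisfy
\[
0<c_-<J\,S'(t)^{-2/3}<c_+<\infty\quad\text{for all }t,\qquad J=\int_0^1S'(t)^{2/3}\dd t.
\]
Let $\vartheta^*$ be the change-points of the best $L_2$-approximation of $S$ in this class.

\begin{theorem}\label{T3}
Under these assumptions, let $L\to\infty$ and $\varepsilon L^3\ln^2L\to0$. Then $\vartheta^*$ is unique for large $L$. The broken line through the points
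\[
\Big(\frac lL,\ \Big(\frac{S'(\vartheta_l^*)}{4\varepsilon}\Big)^{2/3}\,\frac{\hat\vartheta_l-\vartheta_l^*}L\Big)
\]
converges in law in $C[0,1]$ to the process $\zeta^\circ_{1/2}$ of Corollary \ref{C1}.
\end{theorem}

{\bf Proof.} Extend $S$ slightly beyond $[0,1]$, keeping its smoothness and $S'>0$. Put $\Phi(t)=J^{-1}\int_0^t(S')^{2/3}$ and $\gamma=\Phi^{-1}$, so that $\gamma'=JS'(\gamma)^{-2/3}$. We use the variables $y_l=L\Phi(\vartheta_l)$. Their gaps $h_l$ lie in a fixed interval $[h_-,h_+]$ with $0<h_-<1<h_+$. Let $\bar S_l$ be the mean of $S$ over the $l$-th step, and put
\[
\varepsilon_*=\varepsilon(L/J)^{3/2},\qquad k_l=LJ^{-3/2}\bar S_l,\qquad w(y)=\sqrt L\,W_{\gamma(y/L)}=\int_0^y\omega\,\dd B.
\]
Here $\omega(y)=\gamma'(y/L)^{1/2}$ and $B$ is a Wiener process on $[0,L]$. Up to a term free of $\vartheta$, the criterion \eqref{LS} multiplied by $(L/J)^3$ equals $-E+\varepsilon_*\Y+{\cal Z}$, where
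\begin{gather*}
E=\frac{L^3}{2J^3}\sum_l\int_{\vartheta_{l-1}}^{\vartheta_l}(S-\bar S_l)^2\dd t,\qquad\Y=\sum_lk_l\,[w(y_l)-w(y_{l-1})],\\
{\cal Z}=\frac{\varepsilon_*^2}2\sum_l\frac{[w(y_l)-w(y_{l-1})]^2}{L(\vartheta_l-\vartheta_{l-1})}.
\end{gather*}

{\it The deterministic part.} The squared error on a step $[p,q]$ is $(q-p)^3$ times a $C^4$ function of $(p,q)$, equal to $S'(p)^2/12$ at $q=p$. Hence $E=\sum e_L(y_l/L,h_l)$ with $e_L=h^3/24+O(1/L)$ in $C^3$. Lemma \ref{L6} applies to all chains with gaps in $[h_-,h_+]$, with $a=1$, $b\equiv1$ and $Q(v)=\frac14|v|_1^2$. By the choice of $c_\pm$, its minimizer $y^*$ belongs to our parameter set together with a fixed uniform neighbourhood. So $y^*$ corresponds to $\vartheta^*$. Summing the first-order conditions shows that $\partial_he_L(y_l^*/L,h_l^*)$ is constant in $l$ up to $O(1/L)$. As the mean gap is $1$, it follows that $h_l^*=1+O(1/L)$.

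We now follow the proof of Theorem \ref{T2} with $H=\frac12$, $\Gamma=1$, $u=y-y^*$ and
\[
\varphi=(\varepsilon_*L^{3/2})^{2/3}=\varepsilon^{2/3}L^2/J,\qquad r=(\ln L)^{2/3}.
\]
Our assumption is \eqref{range} for $\varepsilon_*$. Subtract from $\Y$ and ${\cal Z}$ their values at $u=0$. We must check \eqref{vario}, find a substitute for \eqref{smooth}, and control ${\cal Z}$.

{\it The bound \eqref{vario}.} Every step approximation in our class is within $C/L$ of $S$. Let $\delta=\|u-u'\|_\infty$. The first observation gives \eqref{vario} when $\delta\ge1$. If $\delta\le1$, the two approximations differ by at most $C\delta/L$ outside a set of measure $C\delta$, and \eqref{vario} follows again.

{\it The linear term.} With $\alpha_l=k_l(u)-k_l(0)$ and $d_l=k_{l+1}(0)-k_l(0)$,
\[
\Y(u)=\sum_{l=1}^L\alpha_l\,[w(y_l)-w(y_{l-1})]-\sum_{l=1}^{L-1}d_l\int_{y_l^*}^{y_l^*+u_l}\omega\,\dd B.
\]
The quantity $k_l/L$ is a fixed $C^2$ function of $(y_{l-1}/L,y_l/L)$. So $\alpha_l$ is a combination of $u_{l-1}$ and $u_l$ with bounded coefficients that change by $O(1/L)$ from $l$ to $l+1$. Hence $|\alpha_L|+\sum|\alpha_{l+1}-\alpha_l|\le C|u|_1$. By summation by parts, the first sum is at most $C|u|_1\sup|w|=O_P(\sqrt L)|u|_1$ in absolute value, as in \eqref{smooth}.

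For $|y-y_l^*|\le\frac14$ we have
\[
d_l\,\omega(y)=J^{-3/2}S'(\vartheta_l^*)\,\gamma'(y_l^*/L)^{3/2}+O(1/L)=1+O(1/L).
\]
The processes $B(y_l^*)-B(y_l^*+z)$, $|z|\le\frac14$, are independent. Extend them to independent two-sided Wiener processes $W_l$. For $\|u\|_\infty\le\frac14$, the second term of $\Y(u)$ is then $\sum W_l(u_l)$ plus a Gaussian field whose increments have variance at most $CL^{-1}\|u-u'\|_\infty$. By Lemma \ref{L7}, this field contributes $O_P(r^2/L)$ to \eqref{final}.

{\it The quadratic term.} The largest H\"older seminorm of order $\frac13$ of $w$, over subintervals of $[0,L]$ of length $h_+$, is $O_P(\sqrt{\ln L})$. Hence, uniformly on the parameter set,
\[
|{\cal Z}(u)|\le O_P(\ln L)\,\varepsilon_*^2L\,\|u\|_\infty^{1/3}.
\]
Since $\varepsilon_*^2L^3=\varphi^3$, the term added to \eqref{ell} satisfies
\[
L\varphi^{-2}|{\cal Z}(\varphi v)|\le O_P(\varphi^{4/3}L^{-1}\ln L)\,|v|_1^{1/3}.
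\]
It affects neither the bound $|v^L|_1=O_P(r)$ nor \eqref{final}.

By Lemma \ref{L5} and Remark 2.1, the broken line built from $(\hat y-y^*)/\varphi$ converges in law to $4^{2/3}\zeta^\circ_{1/2}$. Finally,
\[
\hat y_l-y_l^*=LJ^{-1}S'(\vartheta_l^*)^{2/3}(\hat\vartheta_l-\vartheta_l^*)(1+o_P(1))
\]
uniformly in $l$, which gives the stated normalization. \hfill$\square$

\end{document}
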